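# Boiling the Frog Slowly: An Elementary Lower Bound for Dynamic Assortment Planning

Claude

*Autonomous unpublished manuscript*

***Problem definition.*** Clemente, Prokopyev, and Sauré show that a retailer serving $T$ customers suffers regret of order at least $T^{3/4}M^{1/4}$ when preferences may move by a total of $M$ in Kullback–Leibler (KL) divergence. We ask how little machinery this theorem needs. ***Methodology and results.*** We let preferences drift so slowly that reversing one episode of drift changes the probability of *every* sales history by a factor of at most $e$. The theorem then follows by averaging, with no chain rule for divergences, no Pinsker-type inequality, and no external result. The proof improves the constant and handles unequal profits and every binding capacity. A variant shows that the minimax regret is in fact of order $T^{5/6}M^{1/6}$, so the $T^{3/4}$ upper bound stated alongside the original theorem cannot hold. ***Managerial implications.*** A KL budget charges very little for gradual change. A retailer that uses one should restart its learning more often than previously recommended.

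## 1 Introduction

A retailer that learns from its own sales notices a change in preferences only after some delay, and it loses revenue in the meantime. Clemente, Prokopyev, and Sauré, henceforth CPS, quantify this loss. Their main result (CPS, Theorem 1) concerns a class $\mathcal F$ of preference dynamics that includes multinomial logit (MNL) preferences and has magnitude $M$. It states that, for $T\ge 2$, the minimax regret satisfies

$$\mathcal R^*(\mathcal F,T)\ \ge\ c_0\,T^{3/4}M^{1/4},\qquad c_0:=\frac{\sqrt2-1}{16^2\sqrt2\,e}<\frac1{874\,e}. \tag{1}$$

**Objective.** The proof in CPS takes the standard route. It computes the KL divergence between laws of adaptively collected sales histories, invokes a lower bound on testing errors (Tsybakov 2003, Theorem 2.2), builds a test from the policy, and converts each type of error into regret by Markov's inequality. We seek a proof that needs none of these steps.

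**Model.** We keep the model of CPS and change only the hard instance. Their preferences jump between two regimes, whereas ours move in small steps. The KL cost of a step is quadratic in its size, so spreading a change over $m$ steps divides its cost by about $m$. This saving lets the environment use episodes short enough to be hidden for an elementary reason.

| Episodes of length about $m$ | Comparison of histories | Size of change | Budget spent | Regret | Where |
|---|---|---|---|---|---|
| Jumps | KL and testing bound | $m^{-1/2}$ | $T/m^2$ | $T^{3/4}M^{1/4}$ | CPS |
| Drift | Pointwise | $m^{-1}$ | $T/m^4$ | $T^{3/4}M^{1/4}$ | Section 4 |
| Drift | Second moment | $m^{-1/2}$ | $T/m^3$ | $T^{5/6}M^{1/6}$ | Section 5 |

Table 1: Orders of magnitude in three lower bounds. In each row, $m$ is chosen so that the budget spent is $M$, and the regret is $T$ times the size of the change.

**Contributions.** First, we give an elementary proof of (1), with $1/(480e)$ in place of $c_0$. CPS write out the case of one displayed product and unit profits, while a single identity lets us treat all binding capacities and all profits. Second, we determine the exact order of the minimax regret and show that the upper bound in Theorem 2 of CPS is false. The proof of (1) does not use this second result.

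**Organization.** Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 states the main theorem, Section 5 gives the exact rate, and Section 6 concludes. Complete proofs follow the references, in the Electronic Companion.

## 2 Literature review

**Learning under a variation budget.** Besbes et al. (2019) determine the minimax regret of bandits whose mean rewards have bounded total variation. Their lower bound draws a fresh hard instance in each block of time, building on Auer et al. (2002), and their upper bound restarts the Exp3 policy. Foussoul et al. (2023) obtain bounds of this kind for MNL assortment planning. CPS use the block construction with a KL budget.

**Gradual change.** The closest construction to ours is that of Krishnamurthy and Gopalan (2021). They use tent-shaped mean rewards to prove a lower bound of order $T\delta^{1/3}$ for two-armed bandits that drift by at most $\delta$ per period. We borrow their shape, and our exponent $5/6$ is what their rate gives at $\delta=\sqrt{M/T}$. In stochastic optimization, Chen et al. (2019) observe that the worst case spreads its variation evenly over time. Related constructions appear in Jia et al. (2023), Suk (2024), and Sahu and Wells (2026). All of these lower bounds rest on information-theoretic inequalities.

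**Comparing scenarios.** Averaging over sign vectors while flipping one sign at a time is the method of Assouad (1983). Pointwise bounds on probability ratios are familiar from differential privacy. McSherry and Talwar (2007) derive them for logit probabilities, and Dwork et al. (2010) show that they imply quadratic bounds on the KL divergence. Our contribution is the observation that, under a KL budget, tents make this crude comparison strong enough to prove (1).

## 3 Problem formulation

**Model primitives.** There are $N$ products with profits $w_i>0$. Write $\underline w$ and $\overline w$ for the smallest and largest profit. The feasible assortments are $\mathcal S:=\{S\subseteq[N]:|S|\le K\}$.

Customer $t\in[T]$ independently draws a utility vector from a distribution $F^t$ and is offered $S_t\in\mathcal S$. The customer selects the best option $i_t\in S_t\cup\{0\}$, where $0$ means no purchase. Let $p_i(S,F)$ be the resulting choice probabilities, and let $r(S,F):=\sum_{i\in S}w_i\,p_i(S,F)$. MNL preferences with attraction parameters $\nu_0=1$ and $\nu_1,\dots,\nu_N>0$ have

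$$p_i(S,F)=\frac{\nu_i}{1+\sum_{j\in S}\nu_j},\qquad i\in S\cup\{0\}.$$

**Policies and regret.** A policy $\pi$ draws $S_t$ from a distribution $\pi_t(\cdot\mid S_1,i_1,\dots,S_{t-1},i_{t-1})$. Its regret against a sequence $(F^t)$ is

$$\sum_{t=1}^T\mathbb E\Big[\max_{S\in\mathcal S}r(S,F^t)-r(S_t,F^t)\Big].$$

The supremum of the regret over a class $\mathcal F$ of sequences is $\mathcal R^\pi(\mathcal F,T)$, and $\mathcal R^*(\mathcal F,T):=\inf_\pi\mathcal R^\pi(\mathcal F,T)$.

**Magnitude.** The *variation* of a sequence is $\sum_{t=2}^T\kappa_t$, where

$$\kappa_t:=\max_{S\in\mathcal S}\sum_{i\in S\cup\{0\}}p_i(S,F^t)\log\frac{p_i(S,F^t)}{p_i(S,F^{t-1})}.$$

The *magnitude* $\mathcal M(\mathcal F,T)$ is the supremum of the variation over $\mathcal F$.

Let $\mathcal G_M$ be the class of MNL sequences with variation at most $M$. We take the hypothesis of (1), that $\mathcal F$ includes MNL preferences, to mean that $\mathcal F\supseteq\mathcal G_M$ for $M=\mathcal M(\mathcal F,T)$. This is how CPS use it: they admit their MNL instance after checking only its variation. Some richness condition is necessary, since a class with a single member has zero minimax regret.

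## 4 An elementary limit on the price of robustness

### 4.1 The lower bound

Let $\rho:=\min\{1,(N-K)/K\}$. Thus $\rho=1$ whenever at most half of the products fit on display.

**Theorem 1.** *Let $1\le K<N$, $T\ge2$, and $0<M\le T$. If $\mathcal F\supseteq\mathcal G_M$, then*

$$\mathcal R^*(\mathcal F,T)\ \ge\ \frac{\rho\,\underline w}{480\,e}\;T^{3/4}M^{1/4}.$$

The proof uses one parameter $x$ that shifts attraction between two groups of products. A retailer that misjudges the sign of $x$ loses revenue of order $|x|$. We let $|x|$ rise and fall in tents of width about $m$ and height about $1/m$, and give each tent its own sign.

Each tent has bounded area, so flipping its sign changes the probability of any history by a bounded factor. The retailer therefore misjudges the sign with constant probability and loses order $T/m$ in total. Each step has size about $m^{-2}$, so the variation is of order $T/m^4$. Taking $m\approx(T/M)^{1/4}$ gives the result.

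### 4.2 Scope of the result

CPS prove (1) under the normalizations $K=1$, $w_i=1$, and $1<M<T/4$. Theorem 1 gives (1) with a larger constant in that setting, and more generally whenever $N\ge2K$, $\underline w\ge1$, and $M\le T$. For $M>T$, it applies with $T$ in place of $M$.

The profit factor, the factor $\rho$, and the cap on $M$ do not appear in the statement of CPS, but none of them can be dropped in general. The profit factor is needed because regret scales with the profits.

For the other two, take unit profits and offer a uniformly random set of $K$ products. Removing competitors never lowers a product's purchase probability. This policy therefore earns at least $(K/N)\,r([N],F^t)$ in period $t$, while no assortment earns more than $r([N],F^t)\le1$. Hence

$$\mathcal R^*(\mathcal F,T)\le(1-K/N)\,T\le\rho\,T$$

for every class $\mathcal F$. With unit profits and $M=T$, Theorem 1 is thus sharp up to an absolute constant for all $K<N$.

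## 5 How slow drift shapes restart timing

Comparing histories through a second moment allows taller tents. The same construction then gives the exact order of the regret.

**Theorem 2.** *Let $1\le K<N$, $T\ge2$, $T^{-2}\le M\le T$, and $L:=|\mathcal S|$. If $\mathcal F\supseteq\mathcal G_M$ and $\mathcal M(\mathcal F,T)\le M$, then*

$$\frac{\rho\,\underline w}{680\,e}\;T^{5/6}M^{1/6}\ \le\ \mathcal R^*(\mathcal F,T)\ \le\ \overline w\,\big(6\sqrt{L\log L}+3\big)\,T^{5/6}M^{1/6}.$$

*The upper bound is achieved by restarting Exp3 every $\lceil(T/M)^{1/3}\rceil$ customers.*

This result explains why we do not reprove the upper bound of CPS. Their Theorem 2 asserts that restarting a policy every $\Delta$ customers has regret at most

$$\lceil T/\Delta\rceil\,R(\Delta)+(N+1)\|\mathbf w\|_1\sqrt{T\Delta M/2},$$

where $R(\Delta)$ is the policy's worst-case regret over $\Delta$ customers with static preferences. Take $\mathcal F=\mathcal G_1$, $\Delta=\lceil\sqrt T\rceil$, and Exp3, for which $R(\Delta)=\mathcal O(\sqrt\Delta)$. The asserted bound is then $\mathcal O(T^{3/4})$, whereas every policy has regret of order at least $T^{5/6}$. So that theorem and its Corollary 1 fail as stated.

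Steps 1 and 2 of their proof bound $\sum_t\sqrt{\kappa_t}$ by $(\sum_t\kappa_t)^{1/2}$ within a block. This is valid when the block contains one jump, but under steady drift it omits a factor of order $\sqrt\Delta$.

## 6 Concluding remarks

The $T^{3/4}M^{1/4}$ limit rests on two facts about MNL preferences: no assortment suits two opposite shifts, and a small shift changes each choice probability by a factor close to one. Slow drift makes these facts sufficient. It also brings the appropriate restart interval down from order $(T/M)^{1/2}$ to order $(T/M)^{1/3}$. We have not optimized the dependence on $N$ and $K$ in Theorem 2, whose upper bound treats each assortment as a separate arm.

## References

Assouad, P. (1983). "Deux remarques sur l'estimation". In: *Comptes Rendus de l'Académie des Sciences, Série I* 296, pp. 1021–1024.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). "The nonstochastic multiarmed bandit problem". In: *SIAM Journal on Computing* 32.1, pp. 48–77.

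Besbes, O., Gur, Y., and Zeevi, A. (2019). "Optimal exploration–exploitation in a multi-armed bandit problem with non-stationary rewards". In: *Stochastic Systems* 9.4. arXiv:1405.3316.

Chen, X., Wang, Y., and Wang, Y.-X. (2019). "Nonstationary stochastic optimization under $L_{p,q}$-variation measures". In: *Operations Research* 67.6. arXiv:1708.03020.

Clemente, E. C., Prokopyev, O. A., and Sauré, D. "Saving Kermit: Dynamic assortment planning in a boiling market". Manuscript.

Dwork, C., Rothblum, G. N., and Vadhan, S. (2010). "Boosting and differential privacy". In: *IEEE Symposium on Foundations of Computer Science*, pp. 51–60.

Foussoul, A., Goyal, V., and Gupta, V. (2023). "MNL-bandit in non-stationary environments". arXiv:2303.02504.

Jia, S., Xie, Q., Kallus, N., and Frazier, P. I. (2023). "Smooth non-stationary bandits". arXiv:2301.12366.

Krishnamurthy, R. and Gopalan, A. (2021). "On slowly-varying non-stationary bandits". arXiv:2110.12916.

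McSherry, F. and Talwar, K. (2007). "Mechanism design via differential privacy". In: *IEEE Symposium on Foundations of Computer Science*, pp. 94–103.

Sahu, S. and Wells, M. T. (2026). "The price of current-effect inference in nonstationary multi-armed bandits". arXiv:2610.29982.

Suk, J. (2024). "Adaptive smooth non-stationary bandits". arXiv:2407.08654.

Tsybakov, A. B. (2003). *Introduction à l'estimation non paramétrique*. Springer.

# Electronic Companion: technical proofs

## E.C.1 Proof for Section 4

**Proof of Theorem 1.** Rescale the profits so that $\underline w=1$, and fix a policy $\pi$.

**Step 1 (One family of preferences).** Let $k:=\min\{K,N-K\}=\rho K$. Label $k$ products with $s_i=1$, another $k$ with $s_i=-1$, and the rest with $s_i=0$. Write $s(S):=\sum_{i\in S}s_i$. For $|x|\le1/6$, consider the MNL preferences

$$\nu_i(x):=\frac{1+s_ix}{K(2w_i-1)},\qquad i\in[N],$$

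with choice probabilities $p_i(S,x)$ and revenue $r(S,x)$. The MNL denominator $D:=1+\sum_{i\in S}\nu_i(x)$ is at most $1+7/6<5/2$, and

$$r(S,x)-\frac12=\frac{\sum_{i\in S}(2w_i-1)\nu_i(x)-1}{2D}=\frac{|S|-K+x\,s(S)}{2KD}.$$

This quantity is at most $0$ if $x\,s(S)\le0$. It is at least $\rho|x|/5$ if $S$ consists of the $k$ products favored by $x$ and $K-k$ products labeled $0$. Such an assortment exists because $N-2k\ge K-k$. Hence

$$x\,s(S)\le0\quad\Longrightarrow\quad\max_{S'\in\mathcal S}r(S',x)-r(S,x)\ge\frac{\rho|x|}{5}. \tag{E.C.1}$$

Next, $|(\log\nu_i)'(x)|\le6/5$. When $x$ moves to $y\in[-1/6,1/6]$, the numerator and the denominator of $p_i$ therefore each change by a factor of at most $e^{6|x-y|/5}$. In particular,

$$p_i(S,x)\le e^{3|x-y|}\,p_i(S,y),\qquad i\in S\cup\{0\}. \tag{E.C.2}$$

Abbreviate $p_i:=p_i(S,x)$ and $q_i:=p_i(S,y)$. Since $3|x-y|\le1$, applying (E.C.2) in both directions gives $|p_i/q_i-1|\le e^{3|x-y|}-1\le6|x-y|$. Together with $\log z\le z-1$, this yields

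$$\sum_ip_i\log\frac{p_i}{q_i}\ \le\ \sum_i\frac{p_i^2}{q_i}-1\ =\ \sum_iq_i\Big(\frac{p_i}{q_i}-1\Big)^2\ \le\ 36(x-y)^2. \tag{E.C.3}$$

**Step 2 (Slow drift).** Set

$$m:=\big\lceil(T/M)^{1/4}\big\rceil\le2(T/M)^{1/4},\qquad\delta:=\frac1{6m^2}.$$

Let $h_1,\dots,h_T$ be the first $T$ terms of the periodic sequence that repeats

$$m,\ m-1,\ \dots,\ 1,\ 0,\ 1,\ \dots,\ m-1.$$

At least half of these terms lie in the descents $m,\dots,1$, and every initial part of a descent has mean at least $m/2$. Thus $\sum_{t\le T}h_t\ge Tm/4$.

Call a maximal run of periods with $h_t>0$ a *tent*. Over one tent, the $h_t$ sum to at most $1+\dots+m+\dots+1=m^2$.

Let $\sigma$ assign a sign to each tent. Give customer $t$ the preferences with parameter $x_t^\sigma:=\pm\delta h_t$, using the sign of the tent that contains $t$, and with $x_t^\sigma:=0$ if $h_t=0$. Preferences stay constant after period $T$.

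We have $|x^\sigma_t|\le\delta m\le1/6$. Since tents are separated by zeros, $|x_t^\sigma-x_{t-1}^\sigma|=\delta$. By (E.C.3), the variation is at most $36\delta^2(T-1)=(T-1)/m^4<M$. So each $\sigma$ defines a member of $\mathcal F$.

**Step 3 (Flipping one tent).** Under $\sigma$, a history $\omega=(S_1,i_1,\dots,S_T,i_T)$ has probability

$$\mathbb P_\sigma(\omega)=\prod_{u=1}^T\pi_u(S_u\mid S_1,i_1,\dots,S_{u-1},i_{u-1})\;p_{i_u}(S_u,x_u^\sigma).$$

Fix $t$ with $h_t>0$, and obtain $\sigma'$ from $\sigma$ by flipping the sign of the tent $I$ that contains $t$. Only the factors $p_{i_u}$ with $u\in I$ change. By (E.C.2), every history satisfies

$$\mathbb P_\sigma(\omega)\le\exp\Big(3\sum_{u\in I}2\delta h_u\Big)\,\mathbb P_{\sigma'}(\omega)\le e\,\mathbb P_{\sigma'}(\omega).$$

Let $B_t^\sigma$ be the event $\{x_t^\sigma\,s(S_t)\le0\}$. Because $x_t^{\sigma'}=-x_t^\sigma$, every history lies in $B_t^\sigma$ or in $B_t^{\sigma'}$. Therefore

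$$\mathbb P_\sigma(B_t^\sigma)+\mathbb P_{\sigma'}(B_t^{\sigma'})\ \ge\ \frac{\mathbb P_\sigma(B_t^\sigma)+\mathbb P_\sigma(B_t^{\sigma'})}{e}\ \ge\ \frac1e.$$

**Step 4 (Averaging).** The flip splits the sign vectors into pairs, so the average of $\mathbb P_\sigma(B_t^\sigma)$ over $\sigma$ is at least $1/(2e)$. The loss in period $t$ is nonnegative, and by (E.C.1) it is at least $\rho\delta h_t/5$ on $B_t^\sigma$. The worst-case regret is at least the average regret over $\sigma$, so

$$\mathcal R^\pi(\mathcal F,T)\ \ge\ \sum_{t=1}^T\frac1{2e}\cdot\frac{\rho\,\delta h_t}{5}\ \ge\ \frac{\rho\,\delta m\,T}{40\,e}. \tag{E.C.4}$$

The right-hand side equals $\rho T/(240\,e\,m)$, which is at least $\rho\,T^{3/4}M^{1/4}/(480\,e)$. ■

**Remark (ties).** CPS assume that the optimal assortment is unique in every period. Both of our lower bounds remain valid if $\mathcal G_M$ is restricted in this way. Distinct assortments have distinct rational revenue functions of $\nu$, so an arbitrarily small perturbation of the attraction parameters removes all ties. The variation and the regret of a fixed policy are continuous in these parameters, and our sequences have variation strictly below $M$.

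## E.C.2 Proof for Section 5

**Proof of Theorem 2.**

**Step 1 (Lower bound).** Take $\underline w=1$ and repeat the construction above with

$$m:=\big\lceil(T/M)^{1/3}\big\rceil\le2(T/M)^{1/3},\qquad\delta:=\frac1{12\,m^{3/2}}.$$

Then $|x_t^\sigma|\le1/12$, and the variation is at most $36\delta^2(T-1)=(T-1)/(4m^3)<M$.

Fix $t$, $I$, $\sigma$, and $\sigma'$ as in Step 3. By (E.C.3), for every $S$, the sum $\sum_ip_i(S,x_u^\sigma)^2/p_i(S,x_u^{\sigma'})$ is at most $1+144\delta^2h_u^2$ if $u\in I$. It equals $1$ otherwise. The two laws have the same support. Summing over this support one period at a time, from the last period to the first, gives

$$\sum_\omega\frac{\mathbb P_\sigma(\omega)^2}{\mathbb P_{\sigma'}(\omega)}\le\prod_{u\in I}\big(1+144\delta^2h_u^2\big)\le\exp\big(144\delta^2m^3\big)=e,$$

where we used $\sum_{u\in I}h_u^2\le m\sum_{u\in I}h_u\le m^3$.

Let $a:=\mathbb P_\sigma(B_t^{\sigma'})$. The Cauchy–Schwarz inequality gives $a^2\le e\,\mathbb P_{\sigma'}(B_t^{\sigma'})$. Hence

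$$\mathbb P_\sigma(B_t^\sigma)+\mathbb P_{\sigma'}(B_t^{\sigma'})\ \ge\ 1-a+\frac{a^2}{e}\ \ge\ \frac1e,$$

since the middle expression decreases on $[0,1]$. Thus (E.C.4) holds again. Its right-hand side is now $\rho T/(480\,e\sqrt m)\ge\rho\,T^{5/6}M^{1/6}/(680\,e)$.

**Step 2 (Upper bound).** We follow the restart argument of Besbes et al. (2019) and use two published results.

- *Exp3* (Auer et al. 2002, Corollary 3.2). Consider $L$ arms, at most $\Delta$ rounds, and any fixed array of rewards in $[0,1]$. Tuned to $L$ and $\Delta$, Exp3 has expected total reward at least that of the best arm minus $2.63\sqrt{\Delta L\log L}$.
- *Pinsker's inequality* (see Tsybakov 2003). Two distributions with KL divergence $\kappa$ are at total variation distance at most $\sqrt{\kappa/2}$.

Rescale so that $\overline w=1$, and fix a sequence in $\mathcal F$. Let $\Delta:=\lceil(T/M)^{1/3}\rceil$, which is at most $T$ because $M\ge T^{-2}$. Run Exp3 afresh on each block of $\Delta$ customers, with the assortments as arms.

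Conditional on the customers' utilities, the rewards form a fixed array. Taking expectations, the policy's expected revenue in a block is at least that of any fixed assortment minus $3\sqrt{\Delta L\log L}$.

By Pinsker's inequality, $|r(S,F^t)-r(S,F^{t-1})|\le\sqrt{\kappa_t/2}$ for every $S$. The assortment that is optimal at the start of a block therefore loses at most $2\sum_t\sqrt{\kappa_t/2}$ in each period of that block, where the sum runs over the block's periods after the first. Adding over blocks and applying Cauchy–Schwarz bounds the regret by

$$3\Big\lceil\frac T\Delta\Big\rceil\sqrt{\Delta L\log L}+2\Delta\sum_{t=2}^T\sqrt{\kappa_t/2}\ \le\ 6\,T\sqrt{\frac{L\log L}{\Delta}}+\Delta\sqrt{2TM}.$$

Since $(T/M)^{1/3}\le\Delta\le2(T/M)^{1/3}$, this is at most $\big(6\sqrt{L\log L}+3\big)\,T^{5/6}M^{1/6}$. ■
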